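# Gradual SDN Upgrades With Two Traffic Classes: The Approximation Threshold Is 2 ln Δ

Claude

*Autonomous unpublished manuscript*

***Abstract*—An Internet service provider (ISP) that migrates to software-defined networking (SDN) may require a given share of its traffic to cross an upgraded node in each period. Poularakis et al. posed the problem of meeting such targets at minimum cost. For one period they gave a $(4/3+\epsilon)H(\Delta)$-approximation, where $\Delta$ bounds the number of flows through a node and $H$ is the harmonic number. For $T$ periods, known covering algorithms give $O(\log\Delta+\log T)$. We study traffic that consists of $K$ classes, each with its own growth curve. For large fixed $\Delta$, with $T$ part of the input, we prove that approximation within $2\ln\Delta-O(\ln\ln\Delta)$ is NP-hard. This holds already for two classes that grow at constant rates and follow unique shortest paths. We also give a randomized algorithm whose expected ratio is $2\ln\Delta+O(\ln\ln\Delta)$ for every fixed $K$, independently of $T$. Unless NP ⊆ BPP, the threshold for every fixed $K\ge2$ is therefore $(2+o(1))\ln\Delta$, twice that of set cover.**

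***Index Terms*—Software defined networks, gradual deployment, partial covering, hardness of approximation.**

## I. INTRODUCTION

### Motivation

An ISP replaces its routers over many years, and the price of upgrading a router depends on where it stands in its life cycle. Poularakis, Iosifidis, Smaragdakis and Tassiulas [1] modeled this process. They call a flow *programmable* once it crosses an SDN node. Their upgrade cost minimization (UCM) problem asks for the cheapest schedule that makes a prescribed share of the traffic programmable in every period. They approximated the single-period case with the partial cover algorithm of [2], and left longer horizons without a guarantee.

A single period contains set cover, so a factor of about $\ln\Delta$ is unavoidable [3]. With $T$ periods one can obtain $O(\log\Delta+\log T)$ [4], and the second term is necessary for unrelated covering constraints [5]. Traffic forecasts for different periods are closely related, however. The evaluation in [1] scales one traffic matrix by 22% per year. A slightly finer forecast would give a few classes, such as video and business traffic, their own growth rates.

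A small example shows what a second class does. Measure rates relative to the slower class. Suppose that three slow flows have rate 1, one fast flow has just reached rate 3, and the ISP is 3 units short of its target. It must cover the fast flow or all three slow flows. Later, a routine router replacement covers that fast flow for free and the target rises accordingly. By then another fast flow has reached rate 3, and the same choice returns. Over time, the ISP must cover *all the fast flows or all the slow flows*. An algorithm that cannot tell which alternative is cheap may spend half of its money on the wrong one.

This raises two questions: (i) *Does timing make upgrades harder to approximate than set cover, even with few traffic classes?* (ii) *If so, must the loss grow with the horizon?*

### Methodology and Contributions

We turn the example into a reduction from Label Cover, and we match the resulting bound by repeatedly rounding a linear program. Our contributions are the following.

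- *Lower bound.* For large fixed $\Delta$ and unbounded $T$, UCM is NP-hard to approximate within $2\ln\Delta-O(\ln\ln\Delta)$. Two growth rates, unique shortest paths and one price drop per router suffice (Theorem 1).
- *Matching algorithm.* For fixed $K$, a randomized algorithm achieves expected ratio $2\ln\Delta+O(\ln\ln\Delta)$ for arbitrary horizons, paths and targets (Theorem 2). To our knowledge, no ratio independent of $T$ was known for general $\Delta$, even with one class.
- *Role of life cycles.* For fixed $K$, if prices change in only $J$ periods, the ratio is $\ln\Delta+\ln\min\{J,\Delta\}+O(\ln\ln\Delta)$. The doubling thus requires price changes at many different times.

Section II defines the problem. Sections III and IV prove the lower and upper bounds, each with its own local notation. Section V discusses earlier work, and Section VI states what remains open.

## II. MODEL AND PROBLEM FORMULATION

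We use the model of [1]. There are nodes $\mathcal N$, flows $\mathcal F$ and periods $1,\dots,T$. Each flow follows a fixed path, and at most $\Delta$ flows traverse any node. Flow $f$ has rate $\lambda_{tf}\ge0$ in period $t$, and $\lambda_t(A)=\sum_{f\in A}\lambda_{tf}$. Upgrading node $n$ in period $t$ costs $b_{tn}\ge0$. Rates do not decrease with time, and prices do not increase. All numbers are rational and listed explicitly.

A flow is programmable in period $t$ if a node on its path is upgraded in period $t$ or earlier.

**UCM:** Given targets $P_t\in[0,1]$, find a schedule of minimum cost such that, in every period $t$, the programmable flows have total rate at least
$$D_t=P_t\,\lambda_t(\mathcal F).$$

We write OPT for the minimum cost and $[m]$ for $\{1,\dots,m\}$.

*Definition 1:* The traffic has *$K$ classes* if $\lambda_{tf}=\sum_{k=1}^K\gamma_{tk}\lambda^k_f$ for some nonnegative numbers $\gamma_{tk}$ and $\lambda_f^k$.

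A flow may mix several classes. A *price period* is period 1 or a period in which some price changes. We denote their number by $J$.

## III. COMPLEXITY ANALYSIS OF THE UCM PROBLEM

*Theorem 1:* Fix rationals $1\le\kappa_1<\kappa_2$. There is a constant $c$ such that, for every sufficiently large fixed $\Delta$, UCM is NP-hard to approximate within $2\ln\Delta-c\ln\ln\Delta$. This holds under all of the following restrictions:

1. Each flow grows by the factor $\kappa_1$ in every period, or by $\kappa_2$ in every period.
2. Each flow follows the unique shortest path between its endpoints, in a connected undirected network with unit link weights.
3. The price of each node changes at most once.
4. The targets are $P_t=t/(T+1)$.

We first build a covering problem with two alternatives per gadget. We then make it sparse, and finally express the alternatives through timing.

### A. Covering With Two Alternatives

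We use the following consequence of the PCP theorem and parallel repetition, applied to 3SAT-5 [6], [7].

**Label Cover:** An instance with parameter $u$ is a bipartite graph on $V\cup W$, with degree $3^u$ in $V$ and degree $5^u$ in $W$. Each edge has a map $\pi_{vw}:[7^u]\to[2^u]$. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $v$ to that of $w$. There is $c_0>0$ such that, for each fixed $u$, it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from those where none satisfies more than a $2^{-c_0u}$ fraction (NO).

Fix an integer $L\ge2$, and take the least $u$ with $2^{-c_0u}\le(4L)^{-5}$. Then $Q=35^u=L^{O(1)}$. A *site* is a pair $(v,\sigma)\in V\times[7^u]$. The neighbors of each $w\in W$ have $Q$ sites in total.

Our tests are a form of Feige's partition systems [6]. For $A\subseteq[2^u]$ and a map $h$ from $[2^u]$ to the neighbors of $w$, define the *test*
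$$e(w,A,h)=\{(v,\sigma):\ v\sim w,\ \pi_{vw}(\sigma)\in A,\ h(\pi_{vw}(\sigma))=v\}.$$
For values $y_s\in[0,1]$ on the sites and uniformly random $h$, let
$$\mu(y;w,A)=\mathbb E_h\prod_{s\in e(w,A,h)}(1-y_s).$$
A *gadget* is a pair $(w,i)$ with $i\in[2^u]$. Its two *sides* are $(w,[i])$ and $(w,[2^u]\setminus[i])$.

*Lemma 1:* In the YES case, some set of $|V|$ sites meets, in every gadget, all tests of at least one side. In the NO case, whenever $\sum_sy_s\le2L|V|$, some gadget has $\mu\ge e^{-L-2}$ on both sides.

*Proof:* In the YES case, take the sites of a satisfying labeling. If $w$ has label $\ell$, every test of the side containing $\ell$ includes the chosen site of $h(\ell)$.

In the NO case, define
$$y_v=\sum_\sigma y_{(v,\sigma)},\qquad y_{vw\ell}=\sum_{\sigma:\pi_{vw}(\sigma)=\ell}y_{(v,\sigma)},\qquad \xi_{w\ell}=\mathbb E_{v\sim w}\min\{1,y_{vw\ell}\}.$$
Let $\ell(w)$ maximize $\xi_{w\ell}$, and call the maximum $\zeta_w$. Give $w$ the label $\ell(w)$. Give $v$ the label $\sigma$ with probability $y_{(v,\sigma)}/y_v$, or any label if $y_v=0$.

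Over a random edge we then have $\mathbb E[y_{vw\ell(w)}/y_v]\le(4L)^{-5}$, reading $0/0$ as 0. Regularity gives $\mathbb E\,y_v\le2L$. By $\min\{1,z\}\le\sqrt z$ and Cauchy–Schwarz,
$$\mathbb E_w\zeta_w\le\sqrt{2L(4L)^{-5}}\le(4L)^{-2}.$$
Also $\mathbb E_w\sum_\ell\xi_{w\ell}\le2L$. Hence some $w$ satisfies
$$\sum_\ell\xi_{w\ell}+(4L)^2\zeta_w\le2L+1.$$
In particular, $\zeta_w\le1/(L+1)$.

Choose the least $i$ for which $[i]$ carries at least half of $\sum_\ell\xi_{w\ell}$. Each side $A$ of the gadget $(w,i)$ then carries at most $L+1$. The values $h(\ell)$ are independent, and $1-z\ge e^{-z-z^2}$ on $[0,1/2]$. Therefore
$$\mu(y;w,A)\ge\prod_{\ell\in A}(1-\xi_{w\ell})\ge e^{-(1+\zeta_w)(L+1)}\ge e^{-L-2}.\qquad\blacksquare$$

### B. Making the Instance Sparse

Set
$$a=\lceil32Qe^{L+2}\rceil,\qquad d=2Q^2a,\qquad M=2(dQ)^Q.$$
Replace every site by $M$ copies, called *core routers*. The next lemma combines random sparsification, as in [3], with deletion of short cycles [8].

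*Lemma 2:* For fixed $L$, we can assign to each side, in deterministic polynomial time, a list of *bundles* of core routers such that:

1. Each bundle consists of one copy of each site in some test of its side.
2. Each router lies in at most $2d$ bundles.
3. The router–bundle incidence graph has no cycle of length at most $2Q$.
4. If a router set $Y$ contains a fraction $y_s$ of the copies of each site $s$, then every side with $\mu\ge e^{-L-2}$ has a bundle disjoint from $Y$.

*Proof:* Color the sides so that two sides differ in color whenever their vertices in $W$ have a common neighbor. Counting itself, a side conflicts with at most $2\cdot30^u\le2Q$ sides. Greedy coloring thus needs at most $2Q$ colors.

Number the neighbors of every $w$, which identifies their sites with $[Q]$. The *type* of a side consists of its set $A$ and the maps on the edges at $w$. There are at most $e^{Q^2}$ types.

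A *template* is a pair of maps $h:[2^u]\to[5^u]$ and $\iota:[Q]\to[M]$. On a side $(w,A)$ it produces the bundle $\{(s,\iota(s)):s\in e(w,A,h)\}$. Draw $aM$ independent uniform templates for each color. Each side uses the templates of its color.

Fix a color, a type and a set $Y\subseteq[Q]\times[M]$ with $\mu\ge e^{-L-2}$. Each template produces a bundle disjoint from $Y$ with probability $\mu$. By the Chernoff bound, at least $16QM$ templates do so, except with probability $e^{-4QM}$. There are at most $e^{3QM}$ choices of color, type and $Y$. So this holds for all choices, except with probability $e^{-QM}$.

Now form the bipartite multigraph that joins each template to its $Q$ indices $\iota(s)\in[M]$. It has $dM$ edges. We make two kinds of deletions.

- The expected number of cycles of length $2j$ is at most $(2QaM)^jQ^{2j}M^{-j}=(dQ)^j$. Summed over $1\le j\le Q$, this is at most $M$. Delete one template from each such cycle.
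- For a given edge, the number of other edges at its index has mean and variance at most $d$. By Chebyshev's inequality, that index has degree above $2d$ with probability at most $1/d$. Delete all templates adjacent to such indices. Their expected number is at most $M$.

With probability at least $1-1/(8Q)$, fewer than $16QM$ templates are deleted. Hence some choice of templates has property 4 after the deletions. The choice depends only on $L$, so it can be built into the reduction.

Finally, map each bundle to its template and each router $(s,i)$ to $i$. By the coloring, bundles sharing a router have different templates. The map is therefore injective on the edges at every vertex, which gives property 2. It also sends a cycle to a closed non-backtracking walk of the same length, which gives property 3. ∎

### C. Proof of Theorem 1

**Network.** In each gadget, call the bundles of the first side *rows* and those of the second side *columns*. Both lists are nonempty, by property 4 with $Y=\emptyset$.

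For each column, create a *slow* flow that visits its routers in some order. For each row and each router in it, create a *fast* flow that visits that router. Give every flow a new source and a new destination. Join consecutive nodes of each flow by unit links, and connect the resulting components by bridges. Each node carries at most $2d$ flows.

Suppose a slow flow had another path that is no longer than its own. Part of that path would join two routers of its column using at most $Q-1$ links, all from other columns. The incidence graph would then have a cycle of length at most $2Q$, contradicting Lemma 2. So slow flows follow unique shortest paths, and fast flows clearly do too.

**Rates.** Slow flows grow by $\kappa_1$ per period and fast flows by $\kappa_2$. We express period-$t$ rates in units of $\kappa_1^t$ and put $q=\kappa_2/\kappa_1$. Let $F$ be the number of flows so far, and let $p$ be the least integer with $q^p\ge2F^2$.

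Number the gadgets $g=1,2,\dots$, and number all rows $j=1,\dots,m$ in gadget order. Put $t_j=jp$ and $T=mp$.

- Each slow flow of gadget $g$ has rate $\omega_g=(2F)^{-g}$. Their total rate is $\Omega_g\le F\omega_g$.
- Each fast flow of row $j$, in gadget $g$, has rate $\Omega_gq^{\,t-t_j}$ in period $t$.

**Prices.** Core routers always cost 1. The *deadline* of a fast flow of row $j$ is $t_j$. The deadline of a slow flow is $t_j$ for the last row $j$ of its gadget. Put $B=2L|V|M$. The endpoints of a flow cost $B+1$ up to and including its deadline, and 0 afterwards.

**Demands.** Let row $j$ belong to gadget $g$. In period $t_j$, call a flow *expired* if its deadline is earlier than $t_j$. Call it *current* if it is a fast flow of row $j$ or a slow flow of gadget $g$. Every other flow has rate at most $\omega_g/(2F)$, so these others total at most $\omega_g/2$.

Set $D_{t_j}$ to the rate of the expired flows plus $\Omega_g$. In all remaining periods set $D_t=0$.

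**YES case.** In period 1, upgrade all copies of the sites from Lemma 1, at cost $|V|M$. Upgrade each endpoint as soon as it is free. In period $t_j$, all expired flows are programmable. So is a fast flow of row $j$, or else every slow flow of its gadget. Either alternative supplies $\Omega_g$.

**NO case.** A schedule of cost at most $B$ upgrades no endpoint by its deadline. Let $Y$ be the set of core routers it ever upgrades. By Lemmas 1 and 2, some gadget $g$ has a row $j$ and a column that both avoid $Y$. In period $t_j$, the programmable rate is then at most
$$D_{t_j}-\omega_g+\omega_g/2<D_{t_j}.$$
Thus $\mathrm{OPT}>B$, and the gap is $2L$.

**Linear targets.** Let $\Lambda_t$ be the total rate so far, and put $P_t=t/(T+1)$ and $Z=3(T+1)\max_t\Lambda_t$. Add $T+1$ fast flows on new single links, attached by bridges. The $i$th has rate $\theta_iq^t$ and deadline $i-1$, with endpoint prices as above. Choose the $\theta_i$ so that they sum to $Z$ and
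$$\sum_{i\le t}\theta_i=P_tZ+q^{-t}(P_t\Lambda_t-D_t)\qquad(t\in[T]).$$
The last term has absolute value at most $\Lambda_t$, so every $\theta_i$ is positive. Within budget $B$, exactly the first $t$ new flows can be programmable in period $t$, and they are free. The target $P_t$ therefore leaves exactly the demand $D_t$ for the old flows.

All numbers have polynomial length. Since $2d=e^LL^{O(1)}$, we can take $L=\ln\Delta-O(\ln\ln\Delta)$ with $2d\le\Delta$. ∎

## IV. A TIGHT APPROXIMATION FOR THE UCM PROBLEM

We now show that, with a fixed number of classes, neither more classes nor a longer horizon can raise the constant 2.

### A. The Algorithm

An *option* $o$ is a node together with a price period $t_o$. It has a price $b_o$ and covers the set $F_o$ of flows through the node. It suffices to buy options, since any upgrade can be moved back to the latest price period at no cost. If a node is bought twice, we keep the earlier purchase. For a set $S$ of options, let
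$$C_t(S)=\bigcup_{o\in S:\,t_o\le t}F_o.$$

Scale the prices to integers. Given the purchases $S$, let $\mathrm{LP}(S)$ be the minimum of $b(x)=\sum_ob_ox_o$ over $x\ge0$, subject to the knapsack-cover inequalities [9]
$$\sum_{o:\,t_o\le t}x_o\min\Big\{1,\frac{\lambda_t(F_o\setminus H)}{D_t-\lambda_t(H)}\Big\}\ge1.\tag{1}$$
There is one inequality for each period $t$ and each flow set $H\supseteq C_t(S)$ with $\lambda_t(H)<D_t$. Every feasible set of options satisfies (1), so $\mathrm{LP}(S)\le\mathrm{OPT}$.

For a large absolute constant $c_1$, put
$$\Gamma=\min\{J,\Delta+1\},\qquad X=K\ln(16\Delta),$$
$$\beta=\lceil\ln\Gamma+c_1K\ln X\rceil,\qquad \alpha=\beta+\lceil\ln(\Delta\beta)\rceil,\qquad \tau=1-\beta/\alpha.$$
As in [4], [5], [10], we set aside the flows that $x$ covers well:
$$z_f(t)=\sum_{o:\,t_o\le t,\ f\in F_o}x_o,\qquad H_t=C_t(S)\cup\{f:z_f(t)\ge\tau\}.$$

**Algorithm 1: Repeated Rounding**

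Start with $S$ equal to the set of free options. While $S$ is infeasible, perform the following round.

1. Find $x\ge0$ with $b(x)\le(1+1/\alpha)\mathrm{LP}(S)$ that satisfies (1) for every pair $(t,H_t)$ with $\lambda_t(H_t)<D_t$.
2. Put each option in a set $R$ independently with probability $1-e^{-\alpha x_o}$. Add $R$ to $S$.
3. For each flow $f$, take the first $t$ with $z_f(t)\ge\tau$, if there is one. If $f\notin C_t(R)$, add to $S$ the cheapest option that covers $f$ by period $t$.

*Lemma 3:* A round takes polynomial time and has expected cost at most $(\alpha+2)b(x)$.

*Proof:* Free options have coefficient zero in (1) and can be omitted. While $S$ is infeasible, taking $H=C_t(S)$ for a violated period shows that $\mathrm{LP}(S)\ge1$.

Try the cost bounds $(1+1/\alpha)^i$ for $i=0,1,\dots$. For each, run the ellipsoid method as in [9]. Among the inequalities (1), test only the at most $T$ required in step 1, and stop when a point passes. A run can fail only if its bound is below $\mathrm{LP}(S)$. The first success therefore implements step 1.

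Step 2 costs at most $\alpha b(x)$ in expectation. In step 3, flow $f$ needs an option with probability at most $e^{-\alpha\tau}$, and that option costs at most $\tau^{-1}\sum_{o:f\in F_o}b_ox_o$. The expected total is at most
$$\frac{\Delta e^{-\alpha\tau}}{\tau}\,b(x)\le\frac{\alpha}{\beta(\alpha-\beta)}\,b(x)\le2b(x).\qquad\blacksquare$$

### B. Bounding the Effect of Time

Fix a round, and let $S'$ be the set of purchases at its end. The round may leave many targets unmet. We will show that they can be met fractionally at small cost:
$$\mathbb E\,\mathrm{LP}(S')\le b(x)/\alpha.\tag{2}$$

Call $x_o$ the *mass* of $o$. For the analysis, discard options of mass zero and split the others into copies of mass at most $\alpha^{-2}$. Sampling the copies independently gives the same distribution of purchases. Order the options chronologically, breaking ties arbitrarily.

*Lemma 4:* Suppose each $y_o\in[0,1]$ is determined by the sampling of chronologically earlier options. Then, for $A\in[0,1]$ and $\Lambda\ge0$,
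$$\Pr\Big[\sum_ox_oy_o\ge A\ \text{ and }\sum_{o\in R}y_o\le1\Big]\le\alpha e^{2-\alpha A},\tag{3}$$
$$\Pr\Big[\frac\alpha2\sum_ox_oy_o-\sum_{o\in R}y_o\ge\Lambda\Big]\le e^{-\Lambda}.\tag{4}$$

*Proof:* Option $o$ is sampled with probability at least $(\alpha-1)x_o$. For $\theta>0$ we have $1-e^{-\theta y_o}\ge(1-e^{-\theta})y_o$. Successive conditioning gives
$$\mathbb E\exp\Big((\alpha-1)(1-e^{-\theta})\sum_ox_oy_o-\theta\sum_{o\in R}y_o\Big)\le1.$$
Apply Markov's inequality, with $\theta=\ln\alpha$ for (3), and with $\theta=1$ and $\alpha\ge5$ for (4). ∎

Let $F_o(t)=F_o\setminus H_t$ for $t\ge t_o$, and $F_o(t)=\emptyset$ before that. The sets $H_t$ only grow, and only in price periods. Hence *$F_o(t)$ changes at most $\Gamma$ times*.

The class-$k$ *level* of $o$ in period $t$ is $\lfloor\log_2\lambda^k(F_o(t))\rfloor$, which may be $-\infty$. For $o$ in a set $P$ of options, its class-$k$ *rank* is the mass of the options of $P$ whose class-$k$ level is at least its own. This rank is taken to be $\infty$ if the level is $-\infty$. Let $\mathrm{rank}_P(o,t)$ be the minimum over the classes. In any period, the options of rank at most $\rho$ have total mass at most $K\rho$.

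We need a second order on the options, inspired by quasi-uniform sampling [11], [12]. Call $o$ *stable* on an interval of periods if $F_o(t)$ is constant there.

*Lemma 5:* There is a total order $\prec$, independent of $R$, with the following property. Write $P_o=\{o':o'\preceq o\}$. For every $o$, integer $j\ge0$ and $\eta\in(0,1]$, the periods with $\mathrm{rank}_{P_o}(o,t)\le2^j$ are covered by $O(K\Gamma4^j/\eta)$ intervals. On each interval, $o$ is stable and the unstable options of $P_o$ have mass at most $\eta$.

*Proof:* Let $P$ be the set of options not yet ordered, with mass $x(P)$. Let $\delta(t)$ be the mass of those $o'\in P$ with $F_{o'}(t+1)\ne F_{o'}(t)$, and put $\delta(T)=0$. Then $\sum_t\delta(t)\le\Gamma x(P)$.

Let $V_o(j)$ be the sum of $\delta(t)$ over periods with $\mathrm{rank}_P(o,t)\le2^j$. We have
$$\sum_{o\in P}x_o\sum_{j\ge0}4^{-j}V_o(j)\le\sum_{j\ge0}4^{-j}K2^j\,\Gamma x(P)=2K\Gamma x(P).$$
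So some $o$ has $V_o(j)\le2K\Gamma4^j$ for all $j$. Place it last in $P$, so that $P_o=P$, and order the rest recursively.

Construct the intervals for $o$ greedily. Start at the first uncovered period $t$ of rank at most $2^j$. End at the first $t'\ge t$ such that $\sum_{i=t}^{t'}\delta(i)>\eta$, or $F_o(t'+1)\ne F_o(t')$, or $t'=T$.

On this interval $o$ is stable and the unstable mass is at most $\eta$. Hence the rank of $o$ stays at most $2^{j+1}$. At most $V_o(j+1)/\eta$ intervals therefore end for the first reason, and at most $\Gamma+1$ end for the other reasons. ∎

From now on, the rank of $o$ is always taken in $P_o$.

### C. Repairing the Unmet Targets

Steps 2 and 3 ensure $C_t(S')\supseteq H_t\cup C_t(R)$. So only periods with $r_t=D_t-\lambda_t(H_t)>0$ matter, and we consider only these. Put $w_t=\lambda_t/r_t$, and rescale the $\gamma_{tk}$ so that $w_t=\sum_k\gamma_{tk}\lambda^k$.

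Let $E_o$ be the set of flows covered by sampled options chronologically earlier than $o$. Define
$$u_o(t)=\min\{1,w_t(F_o(t))\},\qquad v_o(t)=\big[u_o(t)-w_t(F_o(t)\cap E_o)\big]_+,$$
$$g_o^k(t)=\lambda^k(F_o(t)\setminus E_o),\qquad g_o(t)=\sum_k\gamma_{tk}g_o^k(t).$$
Then $v_o(t)\le g_o(t)$, and $\sum_{o\in R}g_o(t)=w_t(C_t(R)\setminus H_t)$. Call period $t$ *open* if this sum is less than 1.

Let $U_t$ be the shortest $\prec$-prefix with $\sum_{o\in U_t}x_ou_o(t)\ge1$. It exists by step 1, and its sum is at most 2. Suppose $o\in U_t$ has finite class-$k$ level $s$ and $\gamma_{tk}>0$. Every option counted in its class-$k$ rank has $u$-value at least $\min\{1,\gamma_{tk}2^s\}$. Hence
$$\mathrm{rank}(o,t)\le2/\min\{1,\gamma_{tk}2^s\}.\tag{5}$$

Put $\eta=(K\alpha)^{-2}$. We *mark* option $o$ in either of two cases.

**(M1)** For some open period $t$, we have $o\in U_t$, $u_o(t)\ge\eta$ and
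$$\sum_{o'\in P_o}x_{o'}v_{o'}(t)\ge(\beta-4)/\alpha.$$

**(M2)** For some $t$, $k$ and integer $j\ge0$, option $o$ has rank at most $2^j$ and finite class-$k$ level $s$, and the set $B$ of options of $P_o$ with that class-$k$ level satisfies
$$\sum_{o'\in B}x_{o'}g^k_{o'}(t)>\frac2\alpha\sum_{o'\in B\cap R}g^k_{o'}(t)+(2j+3)2^{s+1}.$$

*Lemma 6:* Each option is marked with probability at most $\alpha^{-2}$.

*Proof:* Consider (M1). Since $u_o(t)\ge\eta$, in some class $k$ the level $s$ of $o$ satisfies $\gamma_{tk}2^s\ge\eta/(2K)$. By (5), its rank is at most $4K/\eta$. Lemma 5 covers all such periods by $\Gamma(K\alpha)^{O(1)}$ intervals, each with unstable mass at most $\eta$.

Fix an interval, and let $U$ be the set of its stable options in $P_o$. The functions
$$\phi_k(\gamma)=\sum_{o'\in U}x_{o'}\min\{1,\gamma\lambda^k(F_{o'}(t))\}$$
are continuous, nondecreasing, and the same for all $t$ in the interval. If $t$ witnesses (M1), then $U\subseteq U_t$, so $\phi_k(\gamma_{tk})\le2$. Let $\gamma'_k\le\gamma_{tk}$ be the least nonnegative number with
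$$\phi_k(\gamma_k')=\eta\lfloor\phi_k(\gamma_{tk})/\eta\rfloor.$$
The vector $\gamma'$ lies in a set of size at most $(2/\eta+1)^K$ that does not depend on $R$.

Define $u'$ and $v'$ on $U$ like $u$ and $v$, using $\gamma'$ in place of $\gamma_t$. For nonnegative $z_k$ we have $\min\{1,\sum z_k\}=\min\{1,\sum\min\{1,z_k\}\}$. Consequently,
$$\sum_{o'\in U}x_{o'}(u_{o'}(t)-u'_{o'})\le\sum_k\big(\phi_k(\gamma_{tk})-\phi_k(\gamma'_k)\big)\le K\eta.$$
Moreover, $v-(u-u')\le v'\le g$ for every option of $U$. Since $(K+1)\eta\le1/\alpha$ and $t$ is open, (M1) implies
$$\sum_{o'\in U}x_{o'}v'_{o'}\ge\frac{\beta-5}\alpha,\qquad\sum_{o'\in U\cap R}v'_{o'}\le1.$$
For a fixed interval and a fixed $\gamma'$, inequality (3) bounds the probability of this event by $\alpha e^{7-\beta}$. Thus (M1) has probability at most $\Gamma(K\alpha)^{O(K)}e^{-\beta}$.

For (M2), fix $j$ and $k$, and apply Lemma 5 with unstable mass at most 1. On each interval, $s$ is constant. So are the set $B'$ of stable members of $B$ and the values $y_{o'}=g^k_{o'}(t)/2^{s+1}\in[0,1]$ for $o'\in B'$. Unstable options contribute at most $2^{s+1}$ to the left side of (M2). Hence (M2) implies
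$$\frac\alpha2\sum_{o'\in B'}x_{o'}y_{o'}-\sum_{o'\in B'\cap R}y_{o'}>\alpha(j+1).$$
By (4), the total probability of (M2) is at most
$$O(K^2\Gamma)\sum_{j\ge0}4^je^{-\alpha(j+1)}=O(K^2\Gamma e^{-\beta}).$$

Finally, $\Gamma e^{-\beta}\le X^{-c_1K}$, while $K\alpha=O(c_1X^3)$ and $X\ge e$. The implied constants do not depend on $c_1$. For large $c_1$, the two probabilities therefore sum to at most $\alpha^{-2}$. ∎

*Lemma 7:* Giving mass $\alpha x_o$ to each marked option, and zero to the others, is feasible for $\mathrm{LP}(S')$.

*Proof:* Fix a constraint $(t,H)$ of $\mathrm{LP}(S')$. Then $H\supseteq H_t\cup C_t(R)$ and $w_t(H\setminus H_t)<1$, so $t$ is open. Put
$$\hat v_o=[u_o(t)-w_t(F_o(t)\cap H)]_+.$$
We have $\hat v_o\le v_o(t)$. Since $D_t-\lambda_t(H)\le r_t$, the value $\hat v_o$ is also at most the coefficient of $x_o$ in (1). Flows outside $H_t$ have $z_f(t)<\tau$, so
$$\sum_{o\in U_t}x_o\hat v_o\ge1-\tau\,w_t(H\setminus H_t)\ge\beta/\alpha.\tag{6}$$
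It suffices to show that unmarked options contribute at most $(\beta-1)/\alpha$ to (6).

First consider the unmarked options of $U_t$ with $u_o(t)\ge\eta$. If there are any, the $\prec$-last one fails (M1). Together they therefore contribute at most $(\beta-4)/\alpha$.

For the remaining unmarked options, use $\hat v_o\le\sum_k\gamma_{tk}g_o^k(t)$. Every nonzero term comes from a class $k$ and a level $s$ with $0<y<\eta$, where $y=\gamma_{tk}2^s$. For each such pair $(k,s)$, take the $\prec$-last unmarked option of $U_t$ with class-$k$ level $s$. By (5), its rank is at most $2^j$ for $j=\lceil\log_2(2/y)\rceil$. It fails (M2), so the pair contributes at most
$$\frac2\alpha\sum_{o'\in B\cap R}\gamma_{tk}g^k_{o'}(t)+2y(2j+3).$$

Sum this over all pairs. The first terms total at most $2/\alpha$, because $t$ is open. Within each class the values $y$ decrease geometrically, so the second terms total $O(K\eta\log(1/\eta))\le1/\alpha$ for large $c_1$. The unmarked contribution is thus at most $(\beta-4+3)/\alpha$. ∎

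*Theorem 2:* For traffic with $K$ classes, Algorithm 1 returns a feasible schedule in expected polynomial time. Its expected cost is at most
$$\Big(\ln\Delta+\ln\min\{J,\Delta\}+O\big(K\ln(K\ln(16\Delta))\big)\Big)\,\mathrm{OPT}.$$

*Proof:* Lemmas 6 and 7 give (2). The expected LP value after $i$ rounds is therefore at most $(2/\alpha)^i\,\mathrm{OPT}$. By Lemma 3, the expected cost is at most
$$\frac{(\alpha+2)(1+1/\alpha)}{1-2/\alpha}\,\mathrm{OPT}=(\alpha+O(1))\,\mathrm{OPT},$$
which is the stated bound. An infeasible $S$ has $\mathrm{LP}(S)\ge1$. By Markov's inequality, the expected number of rounds is $O(\log(2+\mathrm{OPT}))$. ∎

*Corollary 1:* Fix $K\ge2$, and let $T$ be part of the input. Unless NP ⊆ BPP, the best expected ratio achievable for UCM in expected polynomial time is $2\ln\Delta\pm O(\ln\ln\Delta)$ as $\Delta\to\infty$.

## V. RELATED WORK

Table I compares the closest guarantees, expressed in our notation.

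**TABLE I. Bounds for UCM and related covering problems**

| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [1], [2] | $T=1$ | $(4/3+\epsilon)H(\Delta)$ | NP-hardness |
| [3] | $T=1$ | | $\ln\Delta-O(\ln\ln\Delta)$ |
| [4], [5], [10] | $T$ unrelated constraints | $O(\log\Delta+\log T)$ | $\Omega(\log T)$ |
| [13], [14] | $\Delta=K=1$, any $T$ | $O(1)$ | |
| This work | Fixed $K\ge2$, any $T$ | $2\ln\Delta+O(\ln\ln\Delta)$ | $2\ln\Delta-O(\ln\ln\Delta)$ |

*SDN Upgrading:* Migration schedules were studied in [15]. The objective and the per-period targets considered here come from [1], whose hardness reduction concerns one period and does not impose shortest-path routing.

*Multiple Covering Constraints:* Bera et al. [5], Inamdar and Varadarajan [10], and Chekuri et al. [4] combine knapsack-cover inequalities with a split into well-covered and poorly covered elements. Algorithm 1 follows that pattern, and step 3 is a standard alteration step. Their ratios grow with the number of constraints in which a set takes part, which here can be $T$. Bajpai et al. [16] remove this dependence when the number of constraints is a fixed constant. Our analysis instead counts changes in an option's residual flows, and it allows any number of constraints.

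*Timing Aspect:* With time reversed, the case $\Delta=K=1$ is essentially single-machine scheduling with general completion costs [13], [14]. Bansal and Pruhs [13] linked such scheduling problems to geometric covering and quasi-uniform sampling [11], [12]. Our additional tasks are to handle flows shared by several nodes and to preserve the leading constant.

*Hardness of Covering:* Our reduction builds on Feige [6] and Trevisan [3]. The factor 2 comes from dividing the labels between two alternatives, which the two growth rates then enforce.

## VI. CONCLUSION

For every fixed number $K\ge2$ of traffic classes, minimizing the cost of gradual SDN upgrades has approximation threshold $(2+o(1))\ln\Delta$, unless NP ⊆ BPP. Timing doubles the set cover threshold, but the loss does not grow with the horizon.

The lower bound is a worst-case statement. It uses a horizon that grows with the network, exponentially spread rates, and endpoint prices that fall to zero. With a bounded number of price periods, Theorem 2 gives $(1+o(1))\ln\Delta$. We have not determined the leading constant for a single traffic class with arbitrary prices. By [3] and Theorem 2, it lies between 1 and 2.
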